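# A Short Proof of Weak Convergence of the Series t-Statistic Process under Two Logarithmic Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Kang (2017) states that the t-statistics of nested series regressions, indexed by the number of terms, converge weakly to a Gaussian process plus a bias. I give a short proof of a corrected version. The least squares weights have orthogonal increments, so tightness follows from a dyadic argument in one time variable. A correction is unavoidable, because the printed statement is false. Its assumptions do give finite-dimensional convergence. For weak convergence I add a logarithmic condition on the error tails and another on the approximation error, and I show by counterexamples that neither can be deleted. Under the original assumptions and these two conditions, the theorem's conclusion holds if and only if its covariance and bias limits are uniform.

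*Keywords:* Series regression, Weak convergence, Orthogonal increments, Maximal inequality.

*JEL classification:* C12, C14.

## 1 Introduction

Let $(y_i,x_i)$, $i=1,\dots,n$, be i.i.d. observations from the model

$$y_i=g_0(x_i)+\varepsilon_i,\qquad E(\varepsilon_i\mid x_i)=0. \tag{1.1}$$

A series estimator of $g_0(x)$ regresses $y_i$ on the first $K$ members of a list of basis functions. Researchers usually try several values of $K$, so inference calls for the joint distribution of the resulting t-statistics. Kang (2017) writes $K$ as a fraction $\pi$ of a largest value $\bar K$. His main result, Theorem 3.1, states that the t-statistics converge weakly as a process in $\pi$.

This paper gives a short argument for such convergence. Given the covariates, the noise in the $K$-term estimator is a weighted sum $w_K'\varepsilon$ of independent errors. Since the regressions are nested, the normal equations give

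$$\|w_L-w_K\|^2=\|w_L\|^2-\|w_K\|^2,\qquad K\le L. \tag{1.2}$$

If $\|w_K\|^2$ is used as time, the weights therefore lie on a curve that is Hölder continuous of order $1/2$, whatever the basis. Kolmogorov's dyadic argument then gives tightness. No envelope function, uniform-entropy theorem or Gaussian coupling is needed, and the noise term never has to be linearized uniformly in $K$.

I do not prove the statement exactly as printed, because it is false, even with $g_0=0$ and errors independent of the covariates. Finite-dimensional convergence holds under the original assumptions. For convergence of the process I make two amendments.

- The limits defining the covariance and the bias are taken to be uniform in $\pi$. This loses nothing, since I show that the asserted conclusion implies it.
- Two quantities that Kang requires to vanish, the tail second moment of the errors and the approximation error, must vanish at logarithmic rates. For the first, a bounded conditional moment of any order above two is enough. The second is automatic under Kang's undersmoothing condition. Deleting either requirement makes the theorem false.

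### 1.1 Related literature

Asymptotic normality along a single sequence $K$ is treated by Newey (1997), Belloni, Chernozhukov, Chetverikov, and Kato (2015), and Chen and Christensen (2015). From this literature I take the use of matrix concentration for the sample Gram matrix and the splitting of the approximation error into two terms. A factor $\sqrt{\log K}$ like the one below occurs in the results of Belloni et al. that are uniform in $x$.

The closest work is Kang (2017), whose argument linearizes the estimator and appeals to a uniform-entropy theorem for changing classes of functions (van der Vaart and Wellner (1996, Theorem 2.11.22)). The published version, Kang (2021), replaces weak convergence by a Gaussian approximation to the largest t-statistic, based on the coupling of Chernozhukov, Chetverikov, and Kato (2014). It allows wider sets of $K$, but requires at least four moments and stronger rate conditions. Armstrong and Kolesár (2018) study the corresponding problem for kernel bandwidths.

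The devices used here have earlier sources. Identity (1.2) is the least squares orthogonality familiar from Hausman (1978), and Kang uses its population version to compute the covariance under homoskedasticity. Chaining along a nested family, with variance as time, comes from the theory of ordered smoothers: see Kneip (1994), Golubev (2010), and Bellec and Yang (2019). Truncating differently at each level of a chain is familiar from Ossiander (1987). My first counterexample adapts Menshov's (1923) orthogonal system in its Hilbert-matrix form (see Kashin and Saakyan (1989)). Hahn (1977) gives related failures of the central limit theorem for square-integrable processes. The contribution here is to apply (1.2) to the sample weights to obtain tightness, and to identify the conditions this requires.

Section 2 sets up the model, Section 3 states the results, and Section 4 concludes. Appendix A contains the proofs.

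### 1.2 Notation

The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. Weak convergence in the space $\ell^\infty(\Pi)$ of bounded functions on $\Pi$ is written $\Rightarrow$. Minima and maxima of two numbers are written $a\wedge b$ and $a\vee b$. Constants $C$ do not depend on $n$ or $K$. A *sign* is a random variable uniform on $\{-1,1\}$.

## 2 Model framework and estimation

Fix a point $x$ in the covariate space $\mathcal X$ and basis functions $p_1,p_2,\dots$. Put $P_K=(p_1,\dots,p_K)'$ and $Q_K=E[P_K(x_i)P_K(x_i)']$. Let $\widehat g_K$ be the least squares fit of $y_i$ on $P_K(x_i)$, defined arbitrarily when the design is singular. For $t\in\mathcal X$, the projection error and the projection kernel at $x$ are

$$r_K(t)=g_0(t)-P_K(t)'Q_K^{-1}E[P_K(x_i)y_i],\qquad H_K(t)=P_K(x)'Q_K^{-1}P_K(t).$$

The series variance is $V_K=E[H_K(x_i)^2\varepsilon_i^2]$, and the t-statistic at the true value is

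$$T_n(K)=\sqrt n\,V_K^{-1/2}\big(\widehat g_K(x)-g_0(x)\big). \tag{2.1}$$

Finally, let $\zeta_K=\sup_t\|P_K(t)\|$, $\lambda_K=\lambda_{\min}(Q_K)^{-1/2}$, and

$$m(c)=\sup_t E\big[\varepsilon_i^2\,1\{|\varepsilon_i|>c\}\mid x_i=t\big]^{1/2}.$$

## 3 Asymptotic distribution

### 3.1 Weak convergence of the t-statistic process

Assumptions 3.1–3.4 are those of Kang (2017), with his numbering.

**Assumption 3.1** (Number of terms). $\Pi=[\underline\pi,1]$ with $\underline\pi>0$, and $\bar K=\bar K(n)\to\infty$. Write $K(\pi)=\lfloor\pi\bar K\rfloor$ and $\mathcal K_n=\{K(\pi):\pi\in\Pi\}$.

Maxima over $K$ run over $\mathcal K_n$ unless stated otherwise.

**Assumption 3.2** (Regularity).

(i) The data are i.i.d. and satisfy (1.1).

(ii) $0<\underline\sigma^2\le E(\varepsilon_i^2\mid x_i=t)\le\bar\sigma^2<\infty$ for all $t$, and $m(c)\to0$ as $c\to\infty$.

(iii) For $K\in\mathcal K_n$, $E[r_K(x_i)^2]^{1/2}\le c_K$ and $\sup_t|r_K(t)|\le b_K:=\ell_Kc_K$.

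(iv) $\max_K\lambda_K=O(1)$.

(v) $\max_K\{\zeta_K\sqrt{(\log K)/n}\,(1+\sqrt K\,b_K)+b_K\}\to0$.

Kang (2017) words (iii) with an unspecified coefficient vector. His proof applies it to the projection error, and Kang (2021, Assumption 3.1) states it as above.

The process of interest is $T_n^*(\pi)=T_n(K(\pi))$. Define

$$\Sigma_n(\pi_1,\pi_2)=\frac{E[H_{K(\pi_1)}(x_i)H_{K(\pi_2)}(x_i)\varepsilon_i^2]}{V_{K(\pi_1)}^{1/2}V_{K(\pi_2)}^{1/2}},\qquad \nu_n(\pi)=-\frac{\sqrt n\,r_{K(\pi)}(x)}{V_{K(\pi)}^{1/2}}.$$

This $\Sigma_n$ is the kernel in Kang's equation (A.8).

**Assumption 3.3** (Covariance).

(i) $\Sigma_n\to\Sigma$ pointwise, with $\Sigma<1$ off the diagonal.

(ii) For some $c,\eta>0$, $V_{K(\pi)}^{1/2}(\pi\bar K)^{-\eta}\to c$ uniformly on $\Pi$.

**Assumption 3.4** (Undersmoothing). $\max_K\sqrt n\,V_K^{-1/2}b_K\to0$.

The next assumption is new. It attaches rates to the requirements $m(c)\to0$ and $\max_Kb_K\to0$ of Assumption 3.2.

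**Assumption LOG.**

(i) $\sum_{j\ge0}m(2^j)<\infty$.

(ii) $\max_Kb_K\sqrt{\log\bar K}\to0$.

Part (i) holds if $\sup_tE[\varepsilon_i^2\log^\beta(e+|\varepsilon_i|)\mid x_i=t]<\infty$ for some $\beta>2$, since then $m(2^j)=O(j^{-\beta/2})$. Part (ii) holds whenever $b_K$ decays like a power of $K$.

**Theorem 3.1.** *Let Assumptions 3.1–3.3 hold, and let $\nu_n\to\nu$ pointwise with $\sup_\pi|\nu(\pi)|<\infty$.*

1. *The finite-dimensional distributions of $T_n^*$ converge to Gaussian distributions with mean $\nu$ and covariance $\Sigma$.*

2. *Suppose also that Assumption LOG holds and that*
$$\Sigma_n\to\Sigma\ \text{ and }\ \nu_n\to\nu\ \text{ uniformly}. \tag{3.1}$$
*Then there is a tight, mean zero Gaussian process $\mathbb T$ with covariance $\Sigma$ such that*
$$T_n^*\Rightarrow\mathbb T+\nu\quad\text{in }\ell^\infty(\Pi). \tag{3.2}$$

3. *Assumption 3.4 implies LOG(ii) and $\sup_\pi|\nu_n(\pi)|\to0$. Hence $T_n^*\Rightarrow\mathbb T$ under Assumption 3.4, LOG(i) and uniform convergence of $\Sigma_n$.*

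**Remark 3.1** (Homoskedasticity). If the conditional variance is constant, then $\Sigma_n(\pi_1,\pi_2)=(V_{K(\pi_1)}/V_{K(\pi_2)})^{1/2}$ for $\pi_1\le\pi_2$. Uniform convergence of $\Sigma_n$ then follows from Assumption 3.3(ii).

### 3.2 The role of the added conditions

Kang's Theorem 3.1 asserts (3.2) without (3.1) or Assumption LOG. The next result shows that (3.1) is necessary and that neither part of LOG can be deleted. It is not used in the proof of Theorem 3.1.

**Proposition 3.1.**

1. *Under the hypotheses in the first sentence of Theorem 3.1, (3.2) implies (3.1).*

2. *There is a model with $g_0=0$ satisfying Assumptions 3.1–3.4, (3.1) and LOG(ii), in which $\sup_\pi|T_n^*(\pi)|$ is not bounded in probability. Its errors are independent of the covariates, and $E[\varepsilon_i^2\log^\beta(e+|\varepsilon_i|)]<\infty$ for every $\beta<2$.*

3. *There is a model with $\nu_n=0$ satisfying Assumptions 3.1–3.3, (3.1) and LOG(i), in which $T_n^*$ has no tight weak limit. Its errors are standard normal and independent of the covariates, and $\max_Kb_K\sqrt{\log\bar K}=O(1)$.*

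Thus the threshold $2$ for the logarithmic moment cannot be lowered, and $o(1)$ cannot be relaxed to $O(1)$ in LOG(ii).

**Remark 3.2** (The original argument). The counterexamples correspond to two steps in Kang (2017). His inequality (A.19) asserts a Lipschitz bound in $\pi$ for a nonconstant step function of $\pi$. The remainder in his equation (A.5) is shown to vanish for each $\pi$, but not uniformly. The finite-dimensional convergence he uses for finite sets of $K$ remains valid, by Theorem 3.1(1).

**Remark 3.3** (Scope). The counterexamples use artificial, discontinuous bases, which the assumptions allow. I do not determine whether LOG can be dropped for particular bases such as polynomials or splines, and I do not treat the borderline case $\beta=2$.

## 4 Conclusion

The weights of nested least squares estimators have orthogonal increments. This reduces tightness of the noise in the t-statistic process to a one-dimensional dyadic bound. Under Kang's assumptions and Assumption LOG, the process converges to the stated limit exactly when its covariance and bias converge uniformly. For general bases, neither part of LOG can be omitted.

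## A Proofs

Besides the Lindeberg–Feller theorem, the proof of Theorem 3.1 uses three textbook facts.

**(F1)** (Tropp (2015, Theorem 6.1.1).) Let $S_i$ be independent, mean zero, symmetric $K\times K$ matrices with $\|S_i\|\le B$ and $\|\sum_iES_i^2\|\le v$. Then

$$P\Big(\Big\|\sum_iS_i\Big\|\ge t\Big)\le2K\exp\Big(-\frac{t^2}{2v+2Bt/3}\Big).$$

**(F2)** For a finite set $\mathcal F$ of functions with $Ef(x_i)=0$,

$$E\max_{f\in\mathcal F}\Big|n^{-1/2}\sum_if(x_i)\Big|\le2\sqrt{2\log(2|\mathcal F|)}\;E\max_{f\in\mathcal F}\Big(n^{-1}\sum_if(x_i)^2\Big)^{1/2}.$$

This is symmetrization (van der Vaart and Wellner (1996, Lemma 2.3.1)) followed by the bound for finitely many sub-Gaussian variables (Boucheron, Lugosi, and Massart (2013, Section 2.5)).

**(F3)** (van der Vaart (1998, Theorem 18.14).) A sequence in $\ell^\infty(\Pi)$ converges weakly to a tight limit if and only if its finite-dimensional distributions converge and the following holds. For each $\gamma>0$ there is a finite partition of $\Pi$ such that, for all large $n$, the largest oscillation within a cell exceeds $\gamma$ with probability at most $\gamma$.

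### A.1 Proof of Theorem 3.1

**Lemma 1.** *Let $m$ be nonincreasing with $\sum_{j\ge0}m(2^j)<\infty$. Let $\varepsilon\in\mathbb R^n$ have independent mean zero coordinates with $E\varepsilon_i^21\{|\varepsilon_i|>c\}\le m(c)^2$ for $c\ge1$. Let $w_1,\dots,w_N\in\mathbb R^n$ be nonrandom, with $w_k'w_l=\tau_{k\wedge l}\le B$. Then*

$$E\max_{|\tau_k-\tau_l|\le\delta}|(w_k-w_l)'\varepsilon|\le\omega(\delta),$$

*where $\omega$ depends only on $m$ and $B$, and $\omega(\delta)\to0$ as $\delta\to0$.*

*Proof.* By scaling, take $B=1$. The increments $w_k-w_{k-1}$ are orthogonal, with squared lengths $\tau_k-\tau_{k-1}$. Define $W:[0,1]\to\mathbb R^n$ by $W(\tau_k)=w_k$, linear between these times and constant outside them. If $[s,t]$ covers a fraction $\theta_k$ of $[\tau_{k-1},\tau_k]$, then

$$\|W(t)-W(s)\|^2=\sum_k\theta_k^2(\tau_k-\tau_{k-1})\le t-s.$$

Let $\Delta_j$ be the largest absolute increment of $W(\cdot)'\varepsilon$ over the $2^j$ dyadic intervals of length $2^{-j}$. Put $c=2^{j/8}$ and write $\varepsilon=\varepsilon^{\rm lo}+\varepsilon^{\rm hi}$, where the coordinates are the centered versions of $\varepsilon_i1\{|\varepsilon_i|\le c\}$ and $\varepsilon_i1\{|\varepsilon_i|>c\}$. For $\|v\|^2\le2^{-j}$, independence gives

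$$E(v'\varepsilon^{\rm lo})^4\le3(2c)^42^{-2j},\qquad E(v'\varepsilon^{\rm hi})^2\le m(c)^22^{-j}.$$

Summing each bound over the $2^j$ intervals and taking roots,

$$E\Delta_j\le(48c^42^{-j})^{1/4}+m(c)\le3\cdot2^{-j/8}+m(2^{j/8}).$$

The right side is summable in $j$. If $|t-s|\le2^{-J}$, rounding $s$ and $t$ down to successive dyadic grids gives $|(W(t)-W(s))'\varepsilon|\le2\sum_{j\ge J}\Delta_j$. Taking expectations proves the lemma. *Q.E.D.*

*Proof of Theorem 3.1.*

**Step 1: the weights.** Apply Gram–Schmidt to $p_1,\dots,p_{\bar K}$ in $L^2(x_i)$, and let $\phi_K$ be the vector of the first $K$ resulting functions. Then $\|\phi_K(t)\|\le\lambda_K\zeta_K$. Put

$$a_K=V_{\bar K}^{-1/2}\phi_K(x),\qquad h_K=a_K'\phi_K=V_{\bar K}^{-1/2}H_K.$$

We have $\|a_K\|^2\le\|a_{\bar K}\|^2=Eh_{\bar K}(x_i)^2\le\underline\sigma^{-2}$. Let $\Phi_K$ be the $n\times K$ matrix with rows $n^{-1/2}\phi_K(x_i)'$, and set

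$$G_K=\Phi_K'\Phi_K,\qquad\rho_K=3\lambda_K\zeta_K\sqrt{(\log\bar K)/n}.$$

Since $K\ge\underline\pi\bar K-1$ on $\mathcal K_n$, Assumption 3.2 gives

$$\max_K\{\rho_K(1+\sqrt{\bar K}\,b_K)+b_K\}\to0. \tag{A.1}$$

Take $n$ so large that all $\rho_K\le1/2$. Apply (F1) to $S_i=(\phi_K(x_i)\phi_K(x_i)'-I)/n$, with $B=v=\lambda_K^2\zeta_K^2/n$. By a union bound, the event

$$\mathcal E_n=\{\|G_K-I\|\le\rho_K\text{ for all }K\in\mathcal K_n\}$$

satisfies $P(\mathcal E_n^c)\le2\bar K^{2-27/8}\le2/\bar K$. On $\mathcal E_n$ we have $\|G_K\|\le2$ and $\|G_K^{-1}-I\|\le2\rho_K$.

Let $w_K=\Phi_KG_K^{-1}a_K$ on $\mathcal E_n$, and $w_K=0$ otherwise. Put $Z_K=w_K'\varepsilon$ and $R_K=\sum_iw_{K,i}r_K(x_i)$. On $\mathcal E_n$, the least squares formula reads

$$T_n^*(\pi)=\kappa_n(\pi)\big(Z_{K(\pi)}+R_{K(\pi)}\big)+\nu_n(\pi), \tag{A.2}$$

where $\kappa_n(\pi)=(V_{\bar K}/V_{K(\pi)})^{1/2}\to\pi^{-\eta}$ uniformly, by Assumption 3.3(ii).

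On $\mathcal E_n$ we also have $\Phi_L'w_L=a_L$. For $K\le L$, the first $K$ of these equations say that $\Phi_K'w_L=a_K$. Therefore

$$w_K'w_L=a_K'G_K^{-1}a_K=:\tau_K,\qquad\big|\tau_K-\|a_K\|^2\big|\le C\rho_K,\qquad\tau_K\le2\underline\sigma^{-2}. \tag{A.3}$$

**Step 2: the approximation error.** Let $\xi_K=n^{-1/2}\sum_i\phi_K(x_i)r_K(x_i)$, so that $R_K=a_K'G_K^{-1}\xi_K$ on $\mathcal E_n$. For $\|u\|\le1$, the function $u'\phi_Kr_K/b_K$ (with $0/0=0$) has mean zero and empirical second moment at most $\|G_{\bar K}\|$. Moreover,

$$E\|G_{\bar K}\|^{1/2}\le\sqrt2+\big(P(\mathcal E_n^c)\,E\operatorname{tr}G_{\bar K}\big)^{1/2}\le3.$$

So for any finite set $\mathcal S$ of such pairs $(K,u)$, (F2) gives

$$E\max_{(K,u)\in\mathcal S}|u'\xi_K|/b_K\le C\sqrt{\log(2|\mathcal S|)}. \tag{A.4}$$

The unit sphere of $\mathbb R^K$ has a $1/2$-net of at most $5^K$ points, and $\|\xi_K\|\le2\max_u|u'\xi_K|$ over this net. Using these nets in (A.4) gives $\max_K\|\xi_K\|/b_K=O_p(\sqrt{\bar K})$. On $\mathcal E_n$ we have $|R_K-a_K'\xi_K|\le C\rho_K\|\xi_K\|$, so (A.1) yields

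$$\max_K|R_K-a_K'\xi_K|=o_p(1). \tag{A.5}$$

Now use (A.4) with $u=\underline\sigma a_K$. A single pair shows that $R_K=o_p(1)$ along any deterministic sequence $K\in\mathcal K_n$. Taking all $K\in\mathcal K_n$ shows that

$$\max_K|R_K|=o_p(1)\quad\text{under LOG(ii)}. \tag{A.6}$$

**Step 3: finite-dimensional distributions.** On $\mathcal E_n$, $\|w_K-\Phi_Ka_K\|\le C\rho_K$. Chebyshev's inequality, conditional on the covariates, gives

$$Z_K=n^{-1/2}\sum_ih_K(x_i)\varepsilon_i+o_p(1)$$

along any deterministic sequence $K\in\mathcal K_n$.

Fix $\alpha\in\mathbb R^d$ and take $\pi_1,\dots,\pi_d\in\Pi$, which may depend on $n$. Let $f=\sum_j\alpha_j\kappa_n(\pi_j)h_{K(\pi_j)}$. Then $Ef(x_i)^2=O(1)$ and $\sup|f|=o(\sqrt n)$. For $\delta>0$,

$$E\big[f(x_i)^2\varepsilon_i^21\{|f(x_i)\varepsilon_i|>\delta\sqrt n\}\big]\le Ef(x_i)^2\;m\big(\delta\sqrt n/\sup|f|\big)^2\to0.$$

This is Lindeberg's condition. The variance of $f(x_i)\varepsilon_i$ is $\sum_{j,l}\alpha_j\alpha_l\Sigma_n(\pi_j,\pi_l)$, which is bounded. By (A.2), Step 2 and the Lindeberg–Feller theorem (along subsequences on which this variance converges),

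$$E\exp\Big(\mathrm i\sum_j\alpha_jT_n^*(\pi_j)\Big)-\exp\Big(\mathrm i\sum_j\alpha_j\nu_n(\pi_j)-\frac12\sum_{j,l}\alpha_j\alpha_l\Sigma_n(\pi_j,\pi_l)\Big)\to0. \tag{A.7}$$

Taking the $\pi_j$ fixed proves part 1.

**Step 4: tightness.** Assume LOG(i) and (3.1). For $K=K(\pi_1)$ and $L=K(\pi_2)$, define

$$D_n(\pi_1,\pi_2)=E[(h_K-h_L)(x_i)^2\varepsilon_i^2]=\frac1{\kappa_n(\pi_1)^2}+\frac1{\kappa_n(\pi_2)^2}-\frac{2\Sigma_n(\pi_1,\pi_2)}{\kappa_n(\pi_1)\kappa_n(\pi_2)}.$$

This function converges uniformly. By orthonormality,

$$\big|\|a_K\|^2-\|a_L\|^2\big|=E(h_K-h_L)(x_i)^2\le D_n(\pi_1,\pi_2)/\underline\sigma^2.$$

Given $\delta>0$, choose $n_0$ with $\sup|D_n-D_{n_0}|\le\underline\sigma^2\delta/2$ for all $n\ge n_0$. Partition $\Pi$ according to the value of $\lfloor\pi\bar K(n_0)\rfloor$. Within each cell $D_{n_0}=0$. By (A.3), for large $n$ and on $\mathcal E_n$, the time $\tau_{K(\pi)}$ therefore varies by at most $\delta$ within each cell.

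Apply Lemma 1 conditionally on the covariates. The largest oscillation of $Z_{K(\cdot)}$ within a cell has expectation at most $\omega(\delta)$. By Markov's inequality, Step 3 and (F3), $Z_{K(\cdot)}$ converges weakly to a tight, mean zero Gaussian process with covariance $(\pi_1\pi_2)^\eta\Sigma(\pi_1,\pi_2)$. Under LOG(ii), equations (A.2) and (A.6) and Slutsky's lemma now give part 2.

For part 3, note that $V_K\le\bar\sigma^2\lambda_K^2\zeta_K^2$. Hence, with $K=K(\pi)$,

$$|\nu_n(\pi)|\le\sqrt n\,V_K^{-1/2}b_K,\qquad b_K\sqrt{\log\bar K}\le\bar\sigma\rho_K\sqrt n\,V_K^{-1/2}b_K.$$

Both bounds vanish uniformly under Assumption 3.4. *Q.E.D.*

### A.2 Proof of Proposition 3.1

**Part 1.** Weak convergence to a tight limit implies convergence of expectations uniformly over functions with a common bound and a common Lipschitz constant (van der Vaart and Wellner (1996, Section 1.12)). So (3.2) implies that (A.7) also holds with $(\nu,\Sigma)$ in place of $(\nu_n,\Sigma_n)$, for arbitrary sequences $\pi_1,\pi_2$.

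Compare the two versions. Taking moduli at $\alpha=(1,1)$ gives $(\Sigma_n-\Sigma)(\pi_1,\pi_2)\to0$. Taking $\alpha=(s,0)$ gives $\exp\{\mathrm is(\nu_n-\nu)(\pi_1)\}\to1$ for every $s$, so $(\nu_n-\nu)(\pi_1)\to0$ by Lévy's continuity theorem. Since the sequences were arbitrary, (3.1) follows.

**Setting for parts 2 and 3.** Let $x_i$ be uniform on $[0,1]$, let $x=0$ and $\Pi=[1/2,1]$, and let $\varepsilon_i$ be independent of $x_i$ with variance $\sigma^2$. Any countable family of independent random variables can be realized as functions of $x_i\in(0,1]$. I build the basis from such a family and assign its values at $0$ separately.

Put $K_0=0$ and $K_l=2^{4^l}$ for $l\ge1$. Call the indices $K_{l-1}<k\le K_l$ *block $l$*. Let $\bar K(n)=K_l$ for $n_l\le n<n_{l+1}$, with $n_l$ chosen below.

In both models the $p_k$ are orthonormal, $r_K(0)=0$, and

$$V_K=\sigma^2\sum_{k\le K}p_k(0)^2=\sigma^2K(1+o(1))$$

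uniformly on $\mathcal K_n$. Thus $\lambda_K=1$ and $\nu_n=0$. By Remark 3.1, Assumption 3.3 and (3.1) hold with $\eta=1/2$.

**Part 2.** In this paragraph only, $\pi=3.14\ldots$. Define the $N\times N$ matrix

$$U_{tk}=\frac1{N\sin\big(\pi(t-k+\frac12)/N\big)},\qquad1\le t,k\le N.$$

Summing a geometric series gives

$$\mathrm iU_{tk}=\frac1N\sum_{j=0}^{N-1}e^{2\pi\mathrm i(j+1/2)(t+1/2)/N}\,e^{-2\pi\mathrm i(j+1/2)k/N}.$$

So $\mathrm iU$ is a product of two unitary matrices, and $U$ is orthogonal. Since $0<\sin z\le z$ on $(0,\pi)$,

$$\sum_{k\le t}U_{tk}\ge\frac1\pi\sum_{j=0}^{t-1}\frac1{j+1/2}\ge\frac{\log t}4. \tag{A.8}$$

In block $l$, take $N=K_l/2$, a variable $J_l$ uniform on $\{1,\dots,N\}$, and a sign $s_l$. Set

$$p_{N+k}=s_l\sqrt N\,U_{J_l,k},\qquad1\le k\le N,$$

and let the other $p_k$ in the block be further signs. All the signs and all the $J_l$ are independent. Set $p_k(0)=1$ for every $k$. The system is orthonormal and $\zeta_{K_l}^2=K_l$.

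Take $g_0=0$, $b_K=0$ and $n_l=K_l^3$. Put $u_l=l4^{-l}\sqrt{n_l}$. Let $\varepsilon_i$ equal each of $\pm u_l$ with probability $1/(2n_l)$, for $l\ge1$, and equal $0$ otherwise. For $0\le\beta<2$,

$$E[\varepsilon_i^2\log^\beta(e+|\varepsilon_i|)]\le C\sum_ll^24^{(\beta-2)l}<\infty.$$

All the stated assumptions hold.

Let $n=n_l$. On $\mathcal E_n$, uniformly in $i$ and $K$,

$$|\sqrt n\,w_{K,i}-h_K(x_i)|\le C\sqrt{K_l}\,\rho_K\to0.$$

Call observation $i$ *large* if $|\varepsilon_i|=u_l$ and $t:=J_l(x_i)>N/2$. Each observation is large with probability $1/(2n)$, so a large one exists with probability at least $1-e^{-1/2}>1/3$. For a large observation, (A.8) gives $|h_{N+t}(x_i)-h_N(x_i)|\ge c_14^l$. Hence, on $\mathcal E_n$ and for large $l$,

$$\max_K|w_{K,i}\varepsilon_i|\ge c_2l,$$

where $c_1,c_2>0$ are constants.

Condition on the covariates and on all the $|\varepsilon_j|$, and let $i$ be the first large observation. Reversing the sign of $\varepsilon_i$ preserves the conditional law and moves the vector $(Z_K)_K$ by at least $2c_2l$ in the maximum norm. So $\max_K|Z_K|\ge c_2l$ with conditional probability at least $1/2$. Here $R_K=0$ and $\kappa_n\ge1$, and (A.2) gives

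$$\liminf_{l\to\infty}P\Big(\sup_\pi|T_{n_l}^*(\pi)|\ge c_2l\Big)\ge\frac16.$$

**Part 3.** Let $\varepsilon_i\sim N(0,1)$. In block $l$, put $M=\sqrt{K_l}$. Take an event $A$ of probability $\mu=1/(1+4M^2)$ and signs $s_0,\dots,s_{M-1}$, all independent within and across blocks. With $s_M=0$, define

$$d_k=(s_{k-1}-s_k)1_A+\frac{s_{k-1}+s_k}{2M}1_{A^c},\qquad1\le k\le M.$$

These functions have mean zero and are orthogonal, since for adjacent indices $Ed_kd_{k+1}=-\mu+(1-\mu)/(4M^2)=0$. Their tail sums $e_k^{(l)}=\sum_{j>k}d_j$ are bounded by $1$ in absolute value and equal $s_k$ on $A$.

Let the last $M$ basis functions of the block be $d_k/(Ed_k^2)^{1/2}$, in order, with $d_k(0)=0$. Let each earlier function of the block be $\mu^{-1/2}1_A$ times a new independent sign, with value $1$ at $0$. The system is orthonormal. Put $g_0=\sum_l2^{-l}e_0^{(l)}$.

For $K_l/2\le K\le K_l$ and $k=(K-K_l+M)\vee0$,

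$$r_K=2^{-l}e_k^{(l)}+\sum_{j>l}2^{-j}e_0^{(j)}.$$

So $r_K(0)=0$, and we may take $b_K=c_K=2^{1-l}$. Then $b_K\sqrt{\log K_l}=2\sqrt{\log2}$.

Fix $l$ and $\bar K=K_l$, and consider $K=K_l-M+k$ for $0\le k<M$. For these $K$, $h_K$ is one and the same function $h$, and it does not involve $s_0,\dots,s_{M-1}$. Write

$$h\,r_K=2^{-l}h\,s_k1_A+h\Big(2^{-l}e_k^{(l)}1_{A^c}+\sum_{j>l}2^{-j}e_0^{(j)}\Big).$$

As $k$ varies, the first terms have mean zero and are uncorrelated with each other and with all the second terms. Their common variance is

$$\sigma_l^2=4^{-l}E[h^21_A]\ge4^{-l}\,\frac{K_l-K_{l-1}-M}{K_l}\ge\frac{4^{-l}}2.$$

Now $a_K'\xi_K=n^{-1/2}\sum_ih(x_i)r_K(x_i)$. As $n\to\infty$ with $l$ fixed, these $M$ sums converge jointly in distribution to $(\sigma_lN_k+\Gamma_k)_k$, where the $N_k$ are i.i.d. standard normal and independent of the vector $\Gamma$. Among intervals of a given length, the centered one has the largest standard normal probability. Conditioning on $\Gamma$ therefore gives

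$$P\Big(\max_k|\sigma_lN_k+\Gamma_k|\le\tfrac14\Big)\le P(|N_0|\le2^{l-1})^M=:q_l.$$

We have $q_l\to0$, because $\log M=4^l(\log2)/2$, whereas $-\log P(|N_0|>2^{l-1})\sim4^l/8$.

Choose increasing $n_l$ so large that $\zeta_{K_l}K_l/\sqrt{n_l}\le1/l$ and that, with $\bar K=K_l$,

$$P\Big(\max_K|a_K'\xi_K|\le\tfrac14\Big)\le q_l+\frac1l\quad\text{for all }n\ge n_l.$$

The first requirement gives Assumption 3.2(v), so all the stated assumptions hold. The second, together with (A.5), shows that $\max_K|R_K|$ does not tend to $0$ in probability.

By Step 4, $Z_{K(\cdot)}$ has a tight weak limit, since that conclusion does not use LOG(ii). If $T_n^*$ also had one, then (A.2) would make $R_{K(\cdot)}$ satisfy the oscillation condition in (F3). Step 2 gives $R_{K(\pi)}=o_p(1)$ at each fixed $\pi$. Together these would force $\max_K|R_K|=o_p(1)$, a contradiction. *Q.E.D.*
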